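\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cof}{cof}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\Fr{{\cal F}_{op}^{\,r}}
\def\Sym{{\rm Sym}}
\def\Alt{{\rm Alt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Quantum Fisher information, volume inequalities\\ and distillable secret key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

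\begin{abstract}
Let $\rho$ be a state of two finite-dimensional quantum systems and let $\langle\cdot,\cdot\rangle_{\rho,f}$ be a regular quantum Fisher information. We prove that, if $\rho$ has zero distillable secret key, then
$$
\det\{\Cov_\rho(A_h,A_j)+\Cov_\rho(B_h,B_j)\}\geq
\det\left\{\frac{f(0)}{2}\langle i[\rho,A_h+B_h],i[\rho,A_j+B_j]\rangle_{\rho,f}\right\}
$$
for all observables $A_1,\dots,A_N$ of the first system and $B_1,\dots,B_N$ of the second. Conversely, if $\rho$ has distillable key, the inequality fails for some state obtained from copies of $\rho$ by local operations and classical communication (LOCC).

It follows that every bipartite state that outperforms the separable states in phase estimation contains secret key. Moreover, LOCC on many copies either gives no such advantage or approaches the Heisenberg limit. For more than two parties the same dichotomy holds with the biseparable bound and conference key. As an application, we show that every entangled bipartite state of rank at most four has distillable key, and that so do the $2\times4$ bound entangled states of P.~Horodecki.

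\smallskip
\noindent 2020 {\sl Mathematics Subject Classification.} Primary 81P45, 62B10; Secondary 81P94, 47A64.

\noindent {\sl Key words and phrases.} Quantum Fisher information, uncertainty principle, matrix means, secret key, bound entanglement.
\end{abstract}

\section{Introduction}

Let $\rho$ be a density matrix and let $f$ be a symmetric normalized operator monotone function with $f(0)>0$. For self-adjoint $A,B$ set
$$
\Corr^f_\rho(A,B):=\frac{f(0)}{2}\langle i[\rho,A],i[\rho,B]\rangle_{\rho,f},
\qquad I^f_\rho(A):=\Corr^f_\rho(A,A).
$$
These are the metric adjusted correlation and skew information \cite{Hansen}. Gibilisco, Imparato and Isola \cite{GII} conjectured the volume inequality
\begin{equation}\label{dyn}
\det\{\Cov_\rho(H_h,H_j)\}\geq\det\{\Corr^f_\rho(H_h,H_j)\},
\end{equation}
and complete proofs soon followed (see \cite{Andai} \cite{GII2} \cite{ACH} \cite{GHP}). In the last section of \cite{GII}, which extends an example of Luo and Zhang \cite{LuoZhang}, they noted that $\Corr^f$ tells a Bell state from a classical mixture with the same covariance. This raises the question of which entanglement $\Corr^f$ is able to detect.

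The usual test is a local version of (\ref{dyn}). If $A$ and $B$ belong to different parties and $\rho$ is separable, then
\begin{equation}\label{sep}
I^f_\rho(A+B)\leq\Var_\rho(A)+\Var_\rho(B)
\end{equation}
(see \cite{ChenWY} \cite{PS} \cite{GPS}). For $f(x)=(1+x)/2$ the number $4I^f_\rho(H)$ is the Fisher information for estimating the phase generated by $H$, with an unrestricted final measurement. A state is called {\it metrologically useful} if, for some $H=A+B$, it has more Fisher information than every separable state. Such a state violates (\ref{sep}).

Distillable entanglement is not needed for this. Useful bound entangled states were found by Czekaj {\sl et al.} \cite{Czekaj} for many parties, and by T\'oth and V\'ertesi \cite{TV} for two. Usefulness can also be activated by extra copies, ancillas or local filters (see \cite{TVHH} \cite{Pal} \cite{Trenyi}). We determine exactly which bipartite states can be made useful by LOCC on many copies: they are the states from which a secret key can be distilled.

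The result has a form valid for any number $k\geq2$ of parties. Let $\Gamma^f(\rho)$ be the supremum of $I^f_\sigma(A_1+\dots+A_k)$, where $\sigma$ is obtained from copies of $\rho$ by LOCC and $A_s$ is an observable of party $s$ of norm at most one. One always has $\Gamma^f(\rho)\leq k^2$, the Heisenberg limit. Biseparable states obey the bound $(k-1)^2+1$ (see \cite{Hyllus} \cite{Toth}). Let $K(\rho)$ be the rate at which all $k$ parties can distil a common secret key. We prove that, in finite dimensions,
\begin{equation}\label{dich}
\begin{cases}
\Gamma^f(\rho)=k^2, & K(\rho)>0,\\
\Gamma^f(\rho)\leq(k-1)^2+1, & K(\rho)=0.
\end{cases}
\end{equation}
The second bound is attained. A fixed excess over it, on a single copy, guarantees a key rate that does not depend on the dimensions.

The first line of (\ref{dich}) has precedents. P\'al, T\'oth, Bene and V\'ertesi \cite{Pal} built very useful states with positive partial transpose (PPT) out of private states. Wang, Wu, Smith and Zhou \cite{WWSZ} showed that private information gives nonzero locally accessible Fisher information when an assisting channel is available. The main point here is the second line, which goes from Fisher information to key. It does not reduce to (\ref{sep}), since entangled states with zero key have recently been constructed (see \cite{OpenAI} \cite{Faisal} \cite{Blakaj}).

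The second line is also a practical test for key. The PPT states with key in \cite{HHHO} \cite{HPHH} \cite{OSS} were designed for that purpose, and the smallest of them acts on ${\mathbb C}^3\otimes{\mathbb C}^3$ \cite{OSS}. The review \cite{Review} remarks that none of the earlier bound entangled states had been shown to have key. We prove that P.~Horodecki's original states on ${\mathbb C}^2\otimes{\mathbb C}^4$ \cite{PH} have key; no bipartite PPT entangled state has smaller total dimension. We prove the same for every entangled bipartite state of rank at most four. This includes the states built from the Tiles and Pyramid bases \cite{UPB}.

Section \ref{prel} fixes the notation and recalls what we need about key. In Section \ref{star} we estimate what an eavesdropper learns from a weak measurement, and in Section \ref{rep} we turn such an estimate into key. Section \ref{core} contains the proof of (\ref{dich}), and Section \ref{vol} the volume inequalities. Section \ref{low} treats states of low rank. In Section \ref{ent} we return to correlation and show that classical communication cannot be dispensed with.

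\section{Matrix means, quantum Fisher information and secret key}\label{prel}

All Hilbert spaces are finite-dimensional, and states need not be faithful. We write $\one$ for the identity and $\|\cdot\|_p$ for the Schatten norms. Logarithms are natural.

As in \cite{GII}, ${\cal F}_{op}$ is the class of operator monotone $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and $f(x)=xf(1/x)$. Its subsets $\Fr$ (the regular functions) and ${\cal F}_{op}^{\,n}$ are given by $f(0)>0$ and $f(0)=0$. The associated mean $m_f(x,y)=yf(x/y)$ lies between the harmonic and the arithmetic mean. We use
$$
f_{SLD}(x)=\frac{1+x}{2},\qquad f_{WY}(x)=\frac{(1+\sqrt x)^2}{4},\qquad
\tilde f(x)=\frac12\left[x+1-(x-1)^2\frac{f(0)}{f(x)}\right].
$$

\begin{theorem}{\rm\cite{GHI}}\label{bij}
The map $f\mapsto\tilde f$ is a bijection of $\Fr$ onto ${\cal F}_{op}^{\,n}$.
\end{theorem}

Let $\lambda_j$ be the eigenvalues of $\rho$ and let $H_{hj}$ be the entries of $H$ in an eigenbasis. For $f\in\Fr$ one has (see \cite{GII})
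\begin{equation}\label{spectral}
I^f_\rho(H)=\Tr(\rho H^2)-\sum_{h,j}m_{\tilde f}(\lambda_h,\lambda_j)|H_{hj}|^2 .
\end{equation}
With $m_{\tilde f}(x,0)=m_{\tilde f}(0,x)=0$, this defines the quadratic form $I^f_\rho$, and so $\Corr^f_\rho$, for all states. The form is unchanged when a scalar is added to $H$. Since $\tilde f_{SLD}$ gives the harmonic mean,
\begin{equation}\label{order}
0\leq I^f_\rho(H)\leq I^{SLD}_\rho(H)\leq\Var_\rho(H).
\end{equation}

\begin{definition}
Write $\rho=WW^\dagger$ with $W$ injective, and set $\omega(X)=\omega_\rho(X):=W^\dagger XW$. For $\tau>0$ and self-adjoint $D$ set
\begin{equation}\label{J}
J(\tau,D):=\max_{L=L^\dagger}\{2\Tr(DL)-\Tr(\tau L^2)\}=\sum_{h,j}\frac{2|D_{hj}|^2}{\tau_h+\tau_j},
\end{equation}
where the sum is written in an eigenbasis of $\tau$, with eigenvalues $\tau_j$.
\end{definition}

The map $\omega$ is unique up to unitary conjugation, and one may take $\omega(X)_{hj}=\sqrt{\lambda_h\lambda_j}X_{hj}$ on the support of $\rho$. Therefore
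\begin{equation}\label{IJ}
I^{SLD}_\rho(H)=\Tr(\rho H^2)-J(\omega(\one),\omega(H)).
\end{equation}
If a measurement gives the outcome with effect $E$, the purifying system is left in the unnormalized state $\omega(E)^T$. The transposition affects none of the quantities below and is omitted.

Now let $\rho$ be shared by $k\geq2$ parties. A {\it protocol} is a finite sequence of local instruments with finitely many outcomes. The outcomes are broadcast, and each instrument may depend on the earlier ones. We denote by ${\cal L}(\rho)$ the set of outputs of protocols applied to $\rho^{\otimes n}$, $n\geq1$.

\begin{definition}
Let an eavesdropper, Eve, hold a purification of $\rho^{\otimes n}$ and all broadcast messages. The distillable key $K(\rho)$ is the supremum of the rates $R$ for which protocols can leave each party with a string of $\lfloor nR/\log2\rfloor$ bits so that, up to an error in trace norm that vanishes as $n\to\infty$, the strings are equal, uniform and independent of Eve.
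\end{definition}

For $k=2$ this is the usual two-way distillable key \cite{HHHO2}, and for $k>2$ it is the conference key. If $K(\rho)=0$, then $K(\sigma)=0$ for all $\sigma\in{\cal L}(\rho)$, and also for every locally filtered state $\sigma\propto(\bigotimes_sV_s)\rho(\bigotimes_sV_s)^\dagger$. Indeed, the parties can produce copies of $\sigma$ at a positive rate, and Eve then holds at most a purification of them.

We use the Devetak--Winter bound in the following form.

\begin{theorem}{\rm(\cite{DW}; for $k>2$ see \cite{Epping})}\label{DW}
Suppose that local measurements on $\rho^{\otimes n}$, conditioned on a public event of probability $p$, give classical variables $X_1,\dots,X_k$. Then, with $\mathbb H$ the conditional entropy,
$$
K(\rho)\geq\frac pn\Big[{\mathbb H}(X_1|{\rm Eve})-\max_s{\mathbb H}(X_1|X_s)\Big].
$$
\end{theorem}

\section{The function $f_*$ and weak measurements}\label{star}

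\begin{definition}
For $x>0$ set
$$
f_*(x):=\frac38\cdot\frac{(1+\sqrt x)^4}{1+4\sqrt x+x}.
$$
\end{definition}

\begin{proposition}\label{fstar}
One has $f_*\in\Fr$ and $\tilde f_*(x)=4x/(1+\sqrt x)^2$. Moreover
$$
I^{WY}_\rho\leq I^{f_*}_\rho\leq I^{SLD}_\rho\leq\tfrac43I^{f_*}_\rho .
$$
\end{proposition}
\begin{proof}
The function $4x/(1+\sqrt x)^2=x/f_{WY}(x)$ belongs to ${\cal F}_{op}^{\,n}$. By Theorem \ref{bij} it equals $\tilde f$ for some $f\in\Fr$, and solving for $f$ gives $f_*$. The first inequality follows from $\tilde f_{WY}(x)=\sqrt x\geq\tilde f_*(x)$, and the second is (\ref{order}). The third follows from (\ref{spectral}) and
$$
\frac{\frac{1+x}2-\tilde f_*(x)}{\frac{1+x}2-\tilde f_{SLD}(x)}=1-\frac{4x}{(1+\sqrt x)^4}\geq\frac34\qquad(x\neq1).
$$
\end{proof}

We shall measure an observable $H$ weakly, with effects proportional to $e^{\pm\eps H}$. Put
$$
\omega_\pm:=\omega(e^{\pm\eps H}),\qquad q_H(\eps):=\Tr(\omega_+^{1/2}\omega_-^{1/2}),\qquad
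\pi_H(\eps):=\Tr(\rho e^{\eps H})\Tr(\rho e^{-\eps H}).
$$
The number $q_H$ is the overlap of Eve's two states. The next lemma says that Fisher information forces it to be large.

\begin{lemma}\label{weak}
Let $\eps>0$ and $\theta:=\eps\|H\|\leq1$. Then
\begin{align}
0\leq\pi_H(\eps)&-1-\eps^2\Var_\rho(H)\leq\theta^4,\label{pi}\\
q_H(\eps)^2&\geq1+\eps^2\big(2I^{SLD}_\rho(H)-\Var_\rho(H)\big)-\tfrac32\theta^4.\label{qlow}
\end{align}
Furthermore, for fixed $\rho$ and $H$, as $\eps\to0$,
\begin{equation}\label{qexp}
q_H(\eps)^2=1+\eps^2I^{f_*}_\rho(H)+O(\eps^4).
\end{equation}
\end{lemma}
\begin{proof}
If $\xi,\xi'$ are independent outcomes of $H$ in the state $\rho$, then $\pi_H(\eps)={\mathbb E}\cosh(\eps(\xi-\xi'))$. Since $0\leq\cosh t-1-t^2/2\leq t^4/16$ for $|t|\leq2$, we get (\ref{pi}).

Let $u:=\|\omega_+^{1/2}\omega_-^{1/2}\|_1$. By the theorem of Fuchs and Caves \cite{FC} there is an orthonormal basis $\{e_j\}$ with
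$$
u=\sum_j\sqrt{\langle e_j,\omega_+e_j\rangle\langle e_j,\omega_-e_j\rangle}.
$$
Write $We_j=\sqrt{w_j}\,\psi_j$ with unit vectors $\psi_j$, so that $\rho=\sum_jw_j\psi_j\psi_j^\dagger$. Let $\mu_j$ and $v_j$ be the mean and the variance of $H$ in $\psi_j$. The choice $L=\sum_j\mu_je_je_j^\dagger$ in (\ref{J}) gives $J(\omega(\one),\omega(H))\geq\sum_jw_j\mu_j^2$. Hence $\sum_jw_jv_j\geq I^{SLD}_\rho(H)$ by (\ref{IJ}). Applying (\ref{pi}) to each $\psi_j$, and using $\sqrt{1+t}\geq1+t/2-t^2/8$ for $t\geq0$, we obtain
$$
u\geq\sum_jw_j\sqrt{1+\eps^2v_j}\geq1+\frac{\eps^2}2I^{SLD}_\rho(H)-\frac{\theta^4}8 .
$$
H\"older's inequality gives
$$
u\leq\|\omega_+^{1/4}\|_4\,\|\omega_+^{1/4}\omega_-^{1/4}\|_2\,\|\omega_-^{1/4}\|_4=q_H^{1/2}\pi_H^{1/4}.
$$
Thus $q_H^2\geq u^4/\pi_H\geq2u^2-\pi_H\geq4u-2-\pi_H$, and (\ref{qlow}) follows.

Finally, $\omega(e^{\eps H})^{1/2}$ is analytic near $\eps=0$, because $\omega(\one)>0$. Its derivative $D$ at $0$ has entries $\sqrt{\lambda_h\lambda_j}H_{hj}/(\sqrt{\lambda_h}+\sqrt{\lambda_j})$. Therefore
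$$
2q_H(\eps)=\Tr\omega_++\Tr\omega_--\|\omega_+^{1/2}-\omega_-^{1/2}\|_2^2
=2+\eps^2\big(\Tr(\rho H^2)-4\|D\|_2^2\big)+O(\eps^4).
$$
Since $4\|D\|_2^2=\sum_{h,j}m_{\tilde f_*}(\lambda_h,\lambda_j)|H_{hj}|^2$, this is (\ref{qexp}).
\end{proof}

\begin{remark}
The bound $\sum_jw_jv_j\geq I^{SLD}_\rho(H)$ is the convexity step in Hansen's proof of (\ref{dyn}) for one observable \cite{Hansen}. The expansion (\ref{qexp}) is that of the Chernoff metric \cite{Chernoff}, computed on the purifying system.
\end{remark}

\section{The repetition protocol}\label{rep}

The protocol of this section is a version of Maurer's advantage distillation \cite{Maurer}. For two parties, conditions of the same type are due to Gohari, G\"unl\"u and Kramer \cite{GGK} in the classical case, where the exchange of the two halves of a block also appears. In the quantum case they are due to Tan, Lim and Renner \cite{TLR} and to Stasiuk, L\"utkenhaus and Tan \cite{SLT}. We give a proof because we need general effects, $k$ parties and a uniform rate.

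Let $0<E_s^\pm\leq\one$ be operators of party $s$. For $x\in\{+,-\}^k$ put
$$
E_x:=\bigotimes_sE_s^{x_s},\qquad p_x:=\Tr(\rho E_x),\qquad
\omega_\pm:=\omega(E_{(\pm,\dots,\pm)}),\qquad q:=\Tr(\omega_+^{1/2}\omega_-^{1/2}).
$$

\begin{proposition}\label{AD}
Let $\gamma>0$ and suppose that $q\geq\sqrt{p_xp_{-x}}+\gamma$ for every non-constant $x$. Then $K(\rho)\geq c(k,\gamma)>0$, where $c(k,\gamma)$ depends only on $k$ and $\gamma$.
\end{proposition}
\begin{proof}
Note that $\gamma\leq q\leq1$. On $2n$ copies, party $s$ performs the measurement with effects
$$
M_s^\pm:=\tfrac12(E_s^\pm\otimes E_s^\mp)^{\otimes n},\qquad\one-M_s^+-M_s^-,
$$
and announces only whether the third outcome occurred. The block is kept if nobody obtained the third outcome. This has probability $2^{-k}Z$, where $Z:=\sum_x(p_xp_{-x})^n\leq2^k$. In a kept block the outcome $X$ equals $x$ with probability $(p_xp_{-x})^n/Z$. For the two constant strings, Eve's unnormalized states are $\tau_\pm/Z$ with $\tau_\pm:=(\omega_\pm\otimes\omega_\mp)^{\otimes n}$.

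We first bound Eve's least probability of error $P_e$ in guessing $X_1$. It is attained by a projective test $\{P,\one-P\}$. If $(a_j,u_j)$ and $(b_l,v_l)$ are the eigenpairs of $\tau_+$ and $\tau_-$, then, as in \cite{NS},
\begin{align*}
ZP_e&\geq\Tr(\tau_+(\one-P))+\Tr(\tau_-P)\\
&=\sum_{j,l}\big(a_j|\langle u_j,(\one-P)v_l\rangle|^2+b_l|\langle u_j,Pv_l\rangle|^2\big)
\geq\frac12\sum_{j,l}\min(a_j,b_l)|\langle u_j,v_l\rangle|^2 .
\end{align*}
Choose eigenpairs $(a,u)$ of $\omega_+$ and $(b,v)$ of $\omega_-$ at random, with probability $\sqrt{ab}\,|\langle u,v\rangle|^2/q$, and let $\ell:=\frac12\log(a/b)$. Then
$$
{\mathbb E}\,\ell^2\leq{\mathbb E}(e^\ell+e^{-\ell})=(\Tr\omega_++\Tr\omega_-)/q\leq2/\gamma .
$$
With product eigenbases for $\tau_\pm$, the last sum over $j,l$ equals $q^{2n}{\mathbb E}\,e^{-|\Sigma|}$. Here $\Sigma=\sum_{t=1}^n(\ell_t-\ell_t')$, and the $\ell_t,\ell_t'$ are independent copies of $\ell$. Since ${\mathbb E}\,\Sigma^2\leq4n/\gamma$, Jensen's inequality gives ${\mathbb E}\,e^{-|\Sigma|}\geq e^{-2\sqrt{n/\gamma}}$. The conditional entropy is at least the conditional min-entropy, which is $-\log(1-P_e)\geq P_e$ (see \cite{Tom}). Hence
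\begin{equation}\label{eve}
Z\,{\mathbb H}(X_1|{\rm Eve})\geq\tfrac12q^{2n}e^{-2\sqrt{n/\gamma}}.
\end{equation}

Next put $r:=q-\gamma/2$, so that $\gamma/2\leq r\leq(1-\gamma/2)q$. The probability that $X_s\neq X_1$ is $y/Z$ for some $y\leq2^kr^{2n}$. By Fano's inequality
$$
Z\,{\mathbb H}(X_1|X_s)\leq y\big(1+\log(Z/y)\big)\leq y\big(1+\log(2^k/y)\big).
$$
The right side increases with $y$ on $[0,2^k]$, so it is at most $2^kr^{2n}(1+2n\log(1/r))$. Together with (\ref{eve}) and Theorem \ref{DW}, this gives
$$
K(\rho)\geq\frac{q^{2n}}{2n}\left[2^{-k-1}e^{-2\sqrt{n/\gamma}}-\Big(1-\frac\gamma2\Big)^{2n}\Big(1+2n\log\frac2\gamma\Big)\right].
$$
The bracket is positive for some $n$ depending only on $k$ and $\gamma$, and $q\geq\gamma$.
\end{proof}

\section{The main result: Fisher information and secret key}\label{core}

In this section $A_s$ is an observable of party $s$, and
$$
H:=\sum_{s=1}^kA_s,\qquad H_S:=\sum_{s\in S}A_s .
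$$
A {\it cut} is a nonempty proper subset $S$ of $\{1,\dots,k\}$.

\begin{theorem}\label{single}
Let $\rho$ be a state of $k\geq2$ parties.
\begin{enumerate}
\item[(i)] Let $f\in\Fr$, $\delta>0$ and $\|A_s\|\leq1$. If
$$
I^f_\rho(H)\geq\Var_\rho(H_S)+\Var_\rho(H_{S^c})+\delta
$$
for every cut $S$, then $K(\rho)\geq\kappa(k,\delta)>0$, where $\kappa(k,\delta)$ depends only on $k$ and $\delta$.
\item[(ii)] If $I^{f_*}_\rho(H)>\Var_\rho(H_S-H_{S^c})$ for every cut $S$, then $K(\rho)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By rescaling we may assume $\|A_s\|\leq1$ also in (ii). Use Proposition \ref{AD} with $E_s^\pm=e^{-\eps}e^{\pm\eps A_s}$. If $S$ is the set of plus signs of $x$, then
\begin{equation}\label{gap}
q^2-p_xp_{-x}=e^{-2k\eps}\big[q_H(\eps)^2-\pi_{H_S-H_{S^c}}(\eps)\big].
\end{equation}
In case (ii) this is positive for all cuts when $\eps$ is small, by (\ref{pi}) and (\ref{qexp}).

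In case (i) take $\eps^2=\delta/(3k^4)$. Since $\delta\leq k^2$, we have $k\eps\leq1$. Recall that
$$
\Var_\rho(H)+\Var_\rho(H_S-H_{S^c})=2\Var_\rho(H_S)+2\Var_\rho(H_{S^c}).
$$
By (\ref{order}), (\ref{pi}) and (\ref{qlow}), the bracket in (\ref{gap}) is at least $2\delta\eps^2-\frac52k^4\eps^4\geq\delta\eps^2$. As $q+\sqrt{p_xp_{-x}}\leq2$, Proposition \ref{AD} applies with $\gamma=\delta^2/(6e^2k^4)$.
\end{proof}

\begin{definition}
For $f\in\Fr$ set
$$
\Gamma^f(\rho):=\sup\{I^f_\sigma(H):\ \sigma\in{\cal L}(\rho),\ \|A_s\|\leq1\text{ for all }s\}.
$$
\end{definition}

\begin{theorem}\label{main}
Let $\rho$ be a state of $k\geq2$ parties and let $f\in\Fr$. The following conditions are equivalent:
\begin{enumerate}
\item[(1)] $K(\rho)>0$;
\item[(2)] $\Gamma^f(\rho)=k^2$;
\item[(3)] $\Gamma^f(\rho)>(k-1)^2+1$;
\item[(4)] there are $\sigma\in{\cal L}(\rho)$ and local observables such that, for every cut $S$,
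$$
I^f_\sigma(H)>\Var_\sigma(H_S)+\Var_\sigma(H_{S^c}).
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (3). If $\|A_s\|\leq1$, the right side in (4) is at most $|S|^2+(k-|S|)^2\leq(k-1)^2+1$, so (3) implies (4). If (4) holds, Theorem \ref{single}(i) gives $K(\sigma)>0$ after a rescaling, and (1) follows.

Assume (1) and let $\eta>0$. Take a protocol that produces at least one bit of key with error at most $\eta$. Let each party retain the environments of its instruments and a copy of the transcript $t$, as in \cite{HHHO2}. The output is then
$$
\sigma=\sum_tV_t\rho^{\otimes n}V_t^\dagger\otimes|t\rangle\langle t|^{\otimes k}\in{\cal L}(\rho),
$$
where each $V_t$ is a product of local operators. Eve's system, including her copy of $t$, purifies $\sigma$.

Let $A_s$ be the observable with values $\pm1$ that reads the first key bit of party $s$. The difference of Eve's unnormalized states for the two values of $A_1$ is $\omega_\sigma(A_1)$, up to an isometry. So secrecy and agreement give
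$$
\|\sigma^{1/2}A_1\sigma^{1/2}\|_1=\|\omega_\sigma(A_1)\|_1\leq\eta,\qquad\Tr\big(\sigma(A_s-A_1)^2\big)\leq4\eta .
$$
Because $\tilde f(0)=0$, for each $\zeta>0$ there is $C_\zeta$ such that
$$
m_{\tilde f}(x,y)\leq\zeta\,\frac{x+y}2+C_\zeta\sqrt{xy}\qquad(x,y\geq0).
$$
By (\ref{spectral}),
$$
I^f_\sigma(A_1)\geq1-\zeta-C_\zeta\Tr(\sigma^{1/2}A_1\sigma^{1/2}A_1)\geq1-\zeta-C_\zeta\eta .
$$
Now $(I^f_\sigma)^{1/2}$ is a seminorm and $H=kA_1+\sum_s(A_s-A_1)$. Hence, for $\zeta<1$ and small $\eta$,
$$
I^f_\sigma(H)^{1/2}\geq k(1-\zeta-C_\zeta\eta)^{1/2}-2k\sqrt\eta .
$$
Letting $\eta\to0$ and then $\zeta\to0$, we get $\Gamma^f(\rho)\geq k^2$. The opposite inequality follows from (\ref{order}).
\end{proof}

\begin{remark}
The constant in (3) is optimal. Let $k-1$ parties share $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, let the last one hold $(|0\rangle+|1\rangle)/\sqrt2$, and take $A_s=\diag(1,-1)$. Then $I^f_\rho(H)=(k-1)^2+1$. There is no conference key, since the last party is not entangled with the others.
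\end{remark}

\begin{corollary}\label{useful}
For a bipartite state, $\Gamma^f(\rho)=2$ if $K(\rho)=0$, and $\Gamma^f(\rho)=4$ otherwise. The set ${\cal L}(\rho)$ contains a metrologically useful state if and only if $K(\rho)>0$.
\end{corollary}
\begin{proof}
On pure product states $I^f(A+B)=\Var(A)+\Var(B)$, and the two variances can be maximized independently. So the value $2$ is always available, and a useful state violates (\ref{sep}) for $f=f_{SLD}$. Conversely, by (\ref{sep}), a state with $I^{SLD}(A+B)>2$ for some $\|A\|,\|B\|\leq1$ is useful. Now apply Theorem \ref{main}.
\end{proof}

\section{The volume inequalities for states without key}\label{vol}

Following \cite{GII}, we write $\Vol^{\Cov}_\sigma$ and $\Vol^f_\sigma$ for the square roots of the Gram determinants of $\Cov_\sigma$ and $\langle\cdot,\cdot\rangle_{\sigma,f}$. For non-faithful states the second is understood through (\ref{spectral}). In the next theorem $A_1,\dots,A_N$ belong to the first party and $B_1,\dots,B_N$ to the second.

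\begin{theorem}\label{volume}
Fix $N\geq1$ and $f\in\Fr$. A bipartite state $\rho$ has $K(\rho)=0$ if and only if
\begin{equation}\label{vol1}
\det\{\Cov_\sigma(A_h,A_j)+\Cov_\sigma(B_h,B_j)\}\geq\det\{\Corr^f_\sigma(A_h+B_h,A_j+B_j)\}
\end{equation}
for all $\sigma\in{\cal L}(\rho)$ and all local observables. If $\tilde f\geq\tilde f_*$, for instance if $f=f_{WY}$, the same equivalence holds with
\begin{equation}\label{vol2}
\begin{split}
&\Vol^{\Cov}_\sigma(A_1-B_1,\dots,A_N-B_N)\\
&\qquad\geq\left(\frac{f(0)}2\right)^{\frac N2}\Vol^f_\sigma\big(i[\sigma,A_1+B_1],\dots,i[\sigma,A_N+B_N]\big)
\end{split}
\end{equation}
in place of (\ref{vol1}).
\end{theorem}
\begin{proof}
Let $K(\rho)=0$, so that $K(\sigma)=0$. For $z\in{\mathbb R}^N$ put $A=\sum_hz_hA_h$ and $B=\sum_hz_hB_h$. Theorem \ref{single} gives
$$
I^f_\sigma(A+B)\leq\Var_\sigma(A)+\Var_\sigma(B),\qquad I^{f_*}_\sigma(A+B)\leq\Var_\sigma(A-B).
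$$
Also $I^f_\sigma\leq I^{f_*}_\sigma$ when $\tilde f\geq\tilde f_*$. These are inequalities between positive semidefinite quadratic forms in $z$. As in \cite{ACH} \cite{GHP}, they pass to the determinants.

Let $K(\rho)>0$. By Theorem \ref{main} there are $\sigma\in{\cal L}(\rho)$ and $A,B$ of norm at most one with $I^f_\sigma(A+B)>2$. Then
$$
\Var_\sigma(A)+\Var_\sigma(B)\leq2,\qquad\Var_\sigma(A-B)\leq4-\Var_\sigma(A+B)<2 .
$$
On $\sigma^{\otimes N}$ let $A_h,B_h$ act as $A,B$ on the $h$-th factor. Covariances and $f$-correlations between different factors vanish. So all the Gram matrices are scalar, and both (\ref{vol1}) and (\ref{vol2}) fail.
\end{proof}

Inequality (\ref{vol2}) is (\ref{dyn}) with the sign of one party reversed on the covariance side only. Averaging over such signs gives a bound of shot-noise type for many parties.

\begin{corollary}\label{cuts}
Suppose that a state $\rho$ of $k$ parties has zero key as a bipartite state across every cut. Then, for local observables $A_s$ and $H=\sum_sA_s$,
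$$
I^{WY}_\rho(H)\leq\sum_s\Var_\rho(A_s),\qquad I^{SLD}_\rho(H)\leq\frac43\sum_s\Var_\rho(A_s).
$$
\end{corollary}
\begin{proof}
One has $I^{f_*}_\rho(H)\leq\Var_\rho(\sum_sx_sA_s)$ for all $x\in\{\pm1\}^k$. This is (\ref{order}) for constant $x$, and Theorem \ref{single}(ii) across the corresponding cut otherwise. Average over $x$ and use Proposition \ref{fstar}.
\end{proof}

\begin{remark}
We do not know whether (\ref{vol2}) holds for $f=f_{SLD}$ on all states without key. If it does, the factor $4/3$ can be removed.
\end{remark}

\section{Bound entangled states of low rank}\label{low}

From now on there are two parties. In this section states need not be normalized.

\begin{lemma}\label{filter}
If $K(\rho)=0$, then for all local $F,G>0$ and all local self-adjoint $a,b$
\begin{equation}\label{filt}
2\Tr\big(\rho(a\otimes b)\big)\leq J\big(\omega(F\otimes G),\ \omega(a\otimes G+F\otimes b)\big).
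\end{equation}
\end{lemma}
\begin{proof}
Both sides are homogeneous of degree one in $\rho$, so assume $\Tr(\rho(F\otimes G))=1$. Put $W'=(F\otimes G)^{1/2}W$. The filtered state $\sigma=W'W'^\dagger$ has no key. For $A=F^{-1/2}aF^{-1/2}$ and $B=G^{-1/2}bG^{-1/2}$, Theorem \ref{single}(i) gives $I^{SLD}_\sigma(A+B)\leq\Tr(\sigma(A^2+B^2))$. By (\ref{IJ}), this is (\ref{filt}).
\end{proof}

We begin with the states of \cite{PH}. For $0<\mu<1$ they are $\rho_\mu=\sum_{j=0}^4v_jv_j^\dagger$ on ${\mathbb C}^2\otimes{\mathbb C}^4$, where
$$
v_j=|0,j\rangle+|1,j+1\rangle\quad(j=0,1,2),\qquad v_3=|0,3\rangle,\qquad v_4=|1\rangle\otimes\varphi,
$$
$$
\varphi=\sqrt{\frac{1+\mu}{2\mu}}\,|0\rangle+\sqrt{\frac{1-\mu}{2\mu}}\,|3\rangle .
$$
They are PPT, so no entanglement can be distilled from them.

\begin{theorem}\label{hor}
$K(\rho_\mu)>0$ for all $0<\mu<1$.
\end{theorem}
\begin{proof}
Let $W$ have the columns $v_0,\dots,v_4$. Choose a real symmetric $Y$, supported on the span of $|0\rangle$ and $|3\rangle$, with
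$$
Y_{00}=\|\varphi\|^2+1,\qquad Y_{33}=-1,\qquad\langle\varphi,Y\varphi\rangle=\|\varphi\|^2 .
$$
The last equation can be solved for $Y_{03}$, because both coefficients of $\varphi$ are nonzero. For $\eta>0$ take
$$
F=\one,\quad a=\diag(1,-1),\quad G=\diag(\eta,1,1,\eta),\quad b=\diag(0,1,-1,0)+\eta Y .
$$
Summing over the five vectors, we find
$$
\Tr\big(\rho_\mu(a\otimes b)\big)=(\eta Y_{00}-1)+2+(-1-\eta Y_{33})+\eta Y_{33}-\eta\|\varphi\|^2=\eta .
$$
On the other hand,
$$
a\otimes G+F\otimes b=2|0,1\rangle\langle0,1|-2|1,2\rangle\langle1,2|
+\eta\big(a\otimes\diag(1,0,0,1)+\one\otimes Y\big).
$$
The first two terms see only $v_1$, and they cancel under $\omega$. The image of the rest is $\eta D$, where $D$ does not depend on $\eta$, and $D_{33}=D_{44}=D_{34}=0$.

Let $\Pi=\diag(1,1,1,0,0)$. Then $D=\Pi D+(\one-\Pi)D\Pi$, so $|\Tr(DL)|\leq2\|D\|_2\|\Pi L\|_2$ for self-adjoint $L$. Also $\omega(F\otimes G)\geq\diag(1,2,1,0,0)\geq\Pi$. By (\ref{J}), the right side of (\ref{filt}) is at most
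$$
\max_{t\geq0}\,(4\eta\|D\|_2\,t-t^2)=4\eta^2\|D\|_2^2 .
$$
The left side is $2\eta$, so (\ref{filt}) fails for small $\eta$.
\end{proof}

For states of rank four we need the following classification.

\begin{theorem}{\rm(\cite{CD11}, Theorems 22 and 25; \cite{Skow}; \cite{DMSST})}\label{class}
Every PPT entangled state of rank four on ${\mathbb C}^3\otimes{\mathbb C}^3$ is equivalent, by invertible local filters, to a projection
$$
P=\one-\sum_{j\in{\mathbb Z}_5}\alpha_j\alpha_j^\dagger\otimes\beta_j\beta_j^\dagger,
$$
where the unit vectors satisfy $\alpha_j\perp\alpha_{j+1}$ and $\beta_j\perp\beta_{j+2}$. Any three of the $\alpha_j$ are linearly independent, and so are any three of the $\beta_j$. The range of $P$ contains no nonzero product vector, and its kernel contains exactly six up to scalars.
\end{theorem}

We may take the vectors real. Indeed, choose an orthonormal basis with $e_1=\alpha_0$ and $e_2=\alpha_1$. Then $\alpha_2$ lies in the span of $e_1,e_3$, and $\alpha_4$ in the span of $e_2,e_3$. Changing the phases of the vectors and of the basis makes these four vectors real. The vector $\alpha_3$ is orthogonal to $\alpha_2$ and $\alpha_4$, so it is real up to a phase. The same argument applies to the $\beta_j$.

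Identify ${\mathbb R}^3\otimes{\mathbb R}^3$ with the real $3\times3$ matrices, and let
$$
{\cal R}:=\{M:\ \alpha_j^TM\beta_j=0\text{ for all }j\}.
$$
This space has dimension four and contains no matrix of rank one. Take for $W$ a real isometry onto $\cal R$. For real $X,Y$, the matrix $\omega(X\otimes Y)$ represents the bilinear form $\Tr(M^TXM'Y^T)$ on $\cal R$. Let $\Sym$ and $\Alt$ be the spaces of real symmetric and real antisymmetric $3\times3$ matrices.

\begin{lemma}\label{upb}
With the above notation:
\begin{enumerate}
\item[(i)] The form $\Tr(P(X\otimes Y))$ vanishes if $X$ or $Y$ is in $\Alt$, and it is nondegenerate on $\Sym\times\Sym$.
\item[(ii)] The map $\omega$ is injective on $\Alt\otimes\Alt$.
\item[(iii)] There are nonzero $S,T\in\Alt$ and $F_0,G_0\in\Sym$, with $F_0\geq0$ of rank two and $G_0>0$, such that
$$
\omega(F_0\otimes G_0)>0,\qquad\omega(S\otimes G_0+F_0\otimes T)=0 .
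$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) One has
$$
\Tr(P(X\otimes Y))=\Tr X\Tr Y-\sum_j(\alpha_j^TX\alpha_j)(\beta_j^TY\beta_j),
$$
which gives the first claim. For the second it suffices to show that the six functionals $\Tr X$, $\alpha_j^TX\alpha_j$ are independent on $\Sym$; the case of the $\beta_j$ is the same.

Suppose that they all vanish at $X$. The vectors $\alpha_j,\alpha_{j+1},\alpha_j\times\alpha_{j+1}$ form an orthonormal basis, so the quadratic form of $X$ also vanishes at $\alpha_j\times\alpha_{j+1}$. The plane $\alpha_j^\perp$ thus contains three zeros of this form, namely $\alpha_{j-1}$, $\alpha_{j+1}$ and $\alpha_j\times\alpha_{j+1}$. No two of them are parallel. For the first and the third, this is because $\alpha_{j-1},\alpha_j,\alpha_{j+2}$ cannot all be orthogonal to $\alpha_{j+1}$. Hence the form vanishes on the five distinct planes $\alpha_j^\perp$, and $X=0$.

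(ii) Let $S_u\in\Alt$ be the matrix of the cross product with $u$. Then $\Tr(M^TS_uMS_v^T)=2u^T\cof(M)v$, where $\cof(M)$ is the cofactor matrix. Identify $S_u\otimes S_v$ with $uv^T$. An element of the kernel of $\omega$ is then a matrix $C$ with $\Tr(C^T\cof(M))=0$ for all $M\in{\cal R}$.

Let $h\neq j$. The matrices with $\alpha_h^TM=0$ and $M\beta_j=0$ form a space of dimension four, on which membership in $\cal R$ imposes only three conditions. So some nonzero $M\in{\cal R}$ is of this kind. It has rank two, and $\cof(M)$ is a nonzero multiple of $\alpha_h\beta_j^T$. Therefore $\alpha_h^TC\beta_j=0$ whenever $h\neq j$, which forces $C=0$.

(iii) Choose a real vector $\nu$ with $\nu^Tx\neq0$ for each of the six product vectors $x\otimes y$ in $\ker P$. Let $U$ be a real $2\times3$ matrix whose rows span $\nu^\perp$. The map $M\mapsto UM$ is injective on $\cal R$, because a nonzero matrix in its kernel would have rank one.

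The orthogonal complement of $U{\cal R}$ consists of the real $2\times3$ matrices $Q$ with $U^TQ\in\ker P$. It is a two-dimensional pencil. By the choice of $\nu$, all nonzero members of its complexification have rank two. The Kronecker canonical form of such a pencil is a single $2\times3$ singular block, so any two such real pencils are equivalent under multiplication by real invertible matrices on the left and on the right (see \cite{Gant}, Chapter XII). One of them is
$$
\left\{\begin{pmatrix}0&s&t\\-s&-t&0\end{pmatrix}\right\},
\quad\text{with orthogonal complement}\quad
{\cal R}_0=\left\{\begin{pmatrix}z_0&z_1&z_2\\z_1&z_2&z_3\end{pmatrix}\right\}.
$$
Hence, after multiplying $U$ on the left by a real invertible matrix, there is a real invertible $V$ such that $M\mapsto UMV^T$ is a bijection of $\cal R$ onto ${\cal R}_0$. Set
$$
F_0=U^TU,\qquad G_0=V^T\diag(1,2,1)V,
$$
$$
S=U^T\begin{pmatrix}0&1\\-1&0\end{pmatrix}U,\qquad
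T=V^T\begin{pmatrix}0&-1&0\\1&0&-1\\0&1&0\end{pmatrix}V .
$$
Then $\omega(F_0\otimes G_0)>0$. In the coordinates of ${\cal R}_0$ write $[hj]=z_hz_j'-z_jz_h'$. The bilinear form of $S\otimes G_0$ is $[01]+2[12]+[23]$, and that of $F_0\otimes T$ is $-([01]+[12])-([12]+[23])$. Their sum is zero.
\end{proof}

\begin{theorem}\label{rank}
Every entangled bipartite state of rank at most four has positive distillable key.
\end{theorem}
\begin{proof}
If the state is not PPT, then its entanglement is distillable (see \cite{HSTT} \cite{CC} \cite{CD16}), and so it has key. The rank of a PPT state is at least the larger of its two local ranks \cite{HSTT}. A PPT state is separable if equality holds \cite{HLVC}, and also if it is supported on a $2\times2$ or $2\times3$ system \cite{HHH}. So a PPT entangled state of rank at most four has rank four and both local ranks equal to three. By Theorem \ref{class}, it remains to show that $K(P)>0$.

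Take $S,T,F_0,G_0$ from Lemma \ref{upb}(iii). The space
$$
{\cal V}=\{S\otimes T'+S'\otimes T:\ S',T'\in\Alt\}
$$
has dimension five. The linear map $(Y,Z)\mapsto\omega(F_0\otimes Y-Z)$ sends $\Sym\oplus{\cal V}$, of dimension eleven, into the real symmetric $4\times4$ matrices, of dimension ten. So it has a nonzero kernel. By Lemma \ref{upb}(ii), we obtain a {\it nonzero} $Y\in\Sym$ and $S',T'\in\Alt$ with
\begin{equation}\label{rel}
\omega(F_0\otimes Y)=\omega(S\otimes T'+S'\otimes T).
\end{equation}
By Lemma \ref{upb}(i) there is $X\in\Sym$ with $\Tr(P(X\otimes Y))>0$. Replacing $X$ by a small positive multiple, we may assume that
\begin{equation}\label{strict}
2\Tr(P(X\otimes Y))>J_0:=J\big(\omega(F_0\otimes G_0),\omega(X\otimes G_0)\big),
\end{equation}
because the left side is linear in $X$ and the right side is quadratic. Consider the self-adjoint matrices
$$
F=F_0+i\eps S'+c\,\eps^2\one,\qquad G=G_0+i\eps T',\qquad a=iS+\eps X,\qquad b=iT+\eps Y .
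$$
The kernel of $F_0$ is spanned by a real vector $\nu$, and $\nu^TS'\nu=0$. So the Schur complement of $F$ on this line is $c\,\eps^2-O(\eps^2)$, where the implied constant does not depend on $c\geq0$. For a large fixed $c$ and small $\eps>0$ we thus have $F>0$ and $G>0$.

By Lemma \ref{upb}(iii) and (\ref{rel}),
\begin{align*}
\omega(a\otimes G+F\otimes b)&=i\,\omega(S\otimes G_0+F_0\otimes T)\\
&\quad+\eps\,\omega(X\otimes G_0+F_0\otimes Y-S\otimes T'-S'\otimes T)+O(\eps^2)\\
&=\eps\,\omega(X\otimes G_0)+O(\eps^2).
\end{align*}
Since $\omega(F_0\otimes G_0)>0$, the right side of (\ref{filt}) is $\eps^2J_0+O(\eps^3)$. By Lemma \ref{upb}(i), the left side is exactly $2\eps^2\Tr(P(X\otimes Y))$. In view of (\ref{strict}), inequality (\ref{filt}) fails for small $\eps$. Hence $K(P)>0$.
\end{proof}

By Corollary \ref{useful}, copies of any state in Theorems \ref{hor} and \ref{rank} can be brought arbitrarily close to the Heisenberg limit by LOCC.

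\section{Correlation, entanglement and communication}\label{ent}

We can now say what the metric adjusted correlation certifies.

\begin{corollary}\label{corr}
Fix $f\in\Fr$. A bipartite state $\rho$ has $K(\rho)=0$ if and only if
\begin{equation}\label{cs}
\Corr^f_\sigma(A,B)^2\leq\big(\Var_\sigma(A)-I^f_\sigma(A)\big)\big(\Var_\sigma(B)-I^f_\sigma(B)\big)
\end{equation}
for all $\sigma\in{\cal L}(\rho)$, all observables $A$ of the first party and all observables $B$ of the second.
\end{corollary}
\begin{proof}
Inequality (\ref{cs}) says that the quadratic polynomial $\Var_\sigma(tA)+\Var_\sigma(B)-I^f_\sigma(tA+B)$ is nonnegative for all real $t$. Apply Theorem \ref{volume} with $N=1$.
\end{proof}

\begin{remark}
The entangled states with zero key constructed in the preprints \cite{OpenAI} \cite{Faisal} \cite{Blakaj} therefore never violate (\ref{cs}) and never become metrologically useful, whatever protocol is applied to their copies. No other statement in this paper depends on those constructions.
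\end{remark}

The activation results of \cite{TVHH} \cite{Trenyi} use copies and ancillas, but no communication. In that setting even distillable entanglement is not enough. Let $\Psi$ be the projection onto $d^{-1/2}\sum_j|j,j\rangle$ and let $\rho=p\Psi+(1-p)\one/d^2$. This state is distillable for $p>1/(d+1)$ \cite{HH}.

\begin{proposition}
Let $0\leq p\leq1/2$ and $\sigma=(\Lambda_1\otimes\Lambda_2)(\rho^{\otimes n})$, where $n$ is arbitrary and $\Lambda_1,\Lambda_2$ are local channels. Then $\sigma$ satisfies (\ref{sep}) for all $f\in\Fr$ and all local observables.
\end{proposition}
\begin{proof}
Write $J_\sigma(H)=J(\omega_\sigma(\one),\omega_\sigma(H))$. By (\ref{order}) and (\ref{IJ}), applied to centred observables, it suffices to prove
\begin{equation}\label{iso}
2\Tr(\sigma(A\otimes B))\leq J_\sigma(A+B)
\end{equation}
for all $A,B$. Put $\tau=\rho^{\otimes n}$. The purifying system of $\tau$ is part of a purifying system of $\sigma$. Restricting $L$ in (\ref{J}) to that part gives $J_\sigma(A+B)\geq J_\tau(\Lambda_1^*(A)+\Lambda_2^*(B))$. So we may assume $\sigma=\tau$.

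Use the Hoeffding decomposition $A=\sum_UA_U$ over subsets $U$ of the copies. Here $A_U$ is the identity outside $U$ and has zero partial trace over each copy in $U$. Decompose $B$ in the same way and put $H_U=A_U+B_U$. The marginals of $\rho$ are maximally mixed, so $\Tr(\tau(A_U\otimes B_{U'}))=0$ for $U\neq U'$.

The $H_U$ are also orthogonal for the form $J_\tau$. To see this, work in a product eigenbasis and take a copy in $U\setminus U'$. Only entries that are diagonal on this copy contribute. Its eigenvalue factors out of the harmonic mean, and the sum over its index is the partial expectation of $H_U$, which is zero. For the same reason, the copies outside $U$ drop out of $J_\tau(H_U)$.

It remains to check (\ref{iso}) for each $U$, and the case $U=\emptyset$ is trivial. Let $\tr$ be the normalized trace. All eigenvalues of $\rho$ are at least $(1-p)/d^2$, so for $U\neq\emptyset$
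$$
J_\tau(H_U)\geq(1-p)^{|U|}\big(\tr A_U^2+\tr B_U^2\big)\geq2p^{|U|}\tr(A_UB_U^T)=2\Tr(\tau(A_U\otimes B_U)).
$$
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Andai} A. Andai, Uncertainty principle with quantum Fisher information, {\it J. Math. Phys.} 49 (2008), 012106.

\bibitem{ACH} K. Audenaert, L. Cai and F. Hansen, Inequalities for quantum skew information, {\it Lett. Math. Phys.} 85 (2008), 135.

\bibitem{Chernoff} K. Audenaert {\sl et al.}, Discriminating states: the quantum Chernoff bound, {\it Phys. Rev. Lett.} 98 (2007), 160501.

\bibitem{UPB} C. H. Bennett {\sl et al.}, Unextendible product bases and bound entanglement, {\it Phys. Rev. Lett.} 82 (1999), 5385.

\bibitem{Blakaj} V. Blakaj, K. Horodecki, S. Poszwa, T. Theurer and M. Winczewski, NPT states with zero distillable secret key and the relative entropy of secrecy, arXiv:2611.37775.

\bibitem{CC} L. Chen and Y.-X. Chen, Rank-three bipartite entangled states are distillable, {\it Phys. Rev. A} 78 (2008), 022318.

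\bibitem{CD11} L. Chen and D. \v Z. Djokovi\'c, Description of rank four PPT entangled states of two qutrits, {\it J. Math. Phys.} 52 (2011), 122203; arXiv:1105.3142.

\bibitem{CD16} L. Chen and D. \v Z. Djokovi\'c, Non-positive-partial-transpose quantum states of rank four are distillable, arXiv:1602.04416; {\it Phys. Rev. A} 94 (2016), 052318.

\bibitem{ChenWY} Z. Chen, Wigner--Yanase skew information as tests for quantum entanglement, {\it Phys. Rev. A} 71 (2005), 052302.

\bibitem{Czekaj} \L. Czekaj, A. Przysi\c e\.zna, M. Horodecki and P. Horodecki, Quantum metrology: Heisenberg limit with bound entanglement, {\it Phys. Rev. A} 92 (2015), 062303.

\bibitem{DW} I. Devetak and A. Winter, Distillation of secret key and entanglement from quantum states, {\it Proc. R. Soc. A} 461 (2005), 207.

\bibitem{DMSST} D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin and B. M. Terhal, Unextendible product bases, uncompletable product bases and bound entanglement, {\it Comm. Math. Phys.} 238 (2003), 379.

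\bibitem{Epping} M. Epping, H. Kampermann, C. Macchiavello and D. Bru\ss, Multi-partite entanglement can speed up quantum key distribution in networks, {\it New J. Phys.} 19 (2017), 093012.

\bibitem{Faisal} I. Faisal, Bound entanglement with negative partial transpose exists in every local dimension at least three, arXiv:2611.34921.

\bibitem{FC} C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, {\it Open Syst. Inf. Dyn.} 3 (1995), 345.

\bibitem{Gant} F. R. Gantmacher, {\it The Theory of Matrices}, Vol. 2, Chelsea, 1959.

\bibitem{GPS} M. Gessner, L. Pezz\`e and A. Smerzi, Efficient entanglement criteria for discrete, continuous, and hybrid variables, {\it Phys. Rev. A} 94 (2016), 020101.

\bibitem{GHI} P. Gibilisco, F. Hansen and T. Isola, On a correspondence between regular and non-regular operator monotone functions, {\it Linear Algebra Appl.} 430 (2009), 2225.

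\bibitem{GHP} P. Gibilisco, F. Hiai and D. Petz, Quantum covariance, quantum Fisher information and the uncertainty principle, arXiv:0712.1208; {\it IEEE Trans. Inform. Theory} 55 (2009), 439.

\bibitem{GII} P. Gibilisco, D. Imparato and T. Isola, A volume inequality for quantum Fisher information and the uncertainty principle, {\it J. Stat. Phys.} 130 (2008), 545; arXiv:0706.0791.

\bibitem{GII2} P. Gibilisco, D. Imparato and T. Isola, A Robertson-type uncertainty principle and quantum Fisher information, {\it Linear Algebra Appl.} 428 (2008), 1706.

\bibitem{GGK} A. Gohari, O. G\"unl\"u and G. Kramer, Coding for positive rate in the source model key agreement problem, {\it IEEE Trans. Inform. Theory} 66 (2020), 6303.

\bibitem{Hansen} F. Hansen, Metric adjusted skew information, {\it Proc. Natl. Acad. Sci. USA} 105 (2008), 9909.

\bibitem{HHHO} K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Secure key from bound entanglement, {\it Phys. Rev. Lett.} 94 (2005), 160502.

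\bibitem{HHHO2} K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, General paradigm for distilling classical key from quantum states, {\it IEEE Trans. Inform. Theory} 55 (2009), 1898.

\bibitem{HPHH} K. Horodecki, \L. Pankowski, M. Horodecki and P. Horodecki, Low-dimensional bound entanglement with one-way distillable cryptographic key, {\it IEEE Trans. Inform. Theory} 54 (2008), 2621.

\bibitem{HH} M. Horodecki and P. Horodecki, Reduction criterion of separability and limits for a class of distillation protocols, {\it Phys. Rev. A} 59 (1999), 4206.

\bibitem{HHH} M. Horodecki, P. Horodecki and R. Horodecki, Separability of mixed states: necessary and sufficient conditions, {\it Phys. Lett. A} 223 (1996), 1.

\bibitem{PH} P. Horodecki, Separability criterion and inseparable mixed states with positive partial transposition, {\it Phys. Lett. A} 232 (1997), 333.

\bibitem{HLVC} P. Horodecki, M. Lewenstein, G. Vidal and I. Cirac, Operational criterion and constructive checks for the separability of low-rank density matrices, {\it Phys. Rev. A} 62 (2000), 032310.

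\bibitem{HSTT} P. Horodecki, J. A. Smolin, B. M. Terhal and A. V. Thapliyal, Rank two bipartite bound entangled states do not exist, {\it Theoret. Comput. Sci.} 292 (2003), 589.

\bibitem{Review} R. Horodecki, P. Horodecki, M. Horodecki and K. Horodecki, Quantum entanglement, {\it Rev. Mod. Phys.} 81 (2009), 865; arXiv:quant-ph/0702225.

\bibitem{Hyllus} P. Hyllus {\sl et al.}, Fisher information and multiparticle entanglement, {\it Phys. Rev. A} 85 (2012), 022321.

\bibitem{LuoZhang} S. Luo and Z. Zhang, An informational characterization of Schr\"odinger's uncertainty relations, {\it J. Stat. Phys.} 114 (2004), 1557.

\bibitem{Maurer} U. M. Maurer, Secret key agreement by public discussion from common information, {\it IEEE Trans. Inform. Theory} 39 (1993), 733.

\bibitem{NS} M. Nussbaum and A. Szko\l a, The Chernoff lower bound for symmetric quantum hypothesis testing, {\it Ann. Statist.} 37 (2009), 1040.

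\bibitem{OpenAI} OpenAI, Entanglement with zero distillable secret key in local dimension ten, preprint, 2026, github.com/openai/math.

\bibitem{OSS} M. Ozols, G. Smith and J. A. Smolin, Bound entangled states with a private key and their classical counterpart, {\it Phys. Rev. Lett.} 112 (2014), 110502.

\bibitem{Pal} K. F. P\'al, G. T\'oth, E. Bene and T. V\'ertesi, Bound entangled singlet-like states for quantum metrology, {\it Phys. Rev. Research} 3 (2021), 023101.

\bibitem{PS} L. Pezz\`e and A. Smerzi, Entanglement, nonlinear dynamics, and the Heisenberg limit, {\it Phys. Rev. Lett.} 102 (2009), 100401.

\bibitem{Skow} \L. Skowronek, Three-by-three bound entanglement with general unextendible product bases, {\it J. Math. Phys.} 52 (2011), 122202.

\bibitem{SLT} M. Stasiuk, N. L\"utkenhaus and E. Y.-Z. Tan, The quantum Chernoff divergence in advantage distillation for QKD and DIQKD, arXiv:2212.06975.

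\bibitem{TLR} E. Y.-Z. Tan, C. C.-W. Lim and R. Renner, Advantage distillation for device-independent quantum key distribution, {\it Phys. Rev. Lett.} 124 (2020), 020502.

\bibitem{Tom} M. Tomamichel, {\it Quantum Information Processing with Finite Resources}, Springer, 2016.

\bibitem{Toth} G. T\'oth, Multipartite entanglement and high-precision metrology, {\it Phys. Rev. A} 85 (2012), 022322.

\bibitem{TV} G. T\'oth and T. V\'ertesi, Quantum states with a positive partial transpose are useful for metrology, {\it Phys. Rev. Lett.} 120 (2018), 020506.

\bibitem{TVHH} G. T\'oth, T. V\'ertesi, P. Horodecki and R. Horodecki, Activating hidden metrological usefulness, {\it Phys. Rev. Lett.} 125 (2020), 020402.

\bibitem{Trenyi} R. Tr\'enyi {\sl et al.}, Activation of metrologically useful genuine multipartite entanglement, arXiv:2203.05538.

\bibitem{WWSZ} Y. Wang, P. Wu, G. Smith and S. Zhou, Private correlations certify sensing capability, arXiv:2608.10377.

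\end{thebibliography}

\end{document}
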